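# Outlier Robust PCA: A Constant-Factor Approximation and Tight Search Exponents under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier robust PCA asks for $k$ columns of an $m\times n$ matrix whose removal leaves the smallest rank $r$ approximation error. Heuristic search often solves this problem after examining only a few of the $\binom nk$ subsets. We determine how much search is needed in the worst case. For every $0<\delta<1$, a randomized algorithm comes within a factor $2^{O(1/\delta)}$ of the optimum after examining $\binom{k+r}{k}^{1+\delta}(k+r)^{O(1)}$ subsets. It uses exactly $k$ outliers and rank $r$, and assumes nothing about the data. Two lower bounds follow from the randomized Strong Exponential Time Hypothesis (SETH). When $k$ and $r$ both grow, time $\binom{k+r}{k}^{1-\delta}$ times a polynomial is insufficient even for an exponential approximation factor. When $k$ and $n-k$ both grow, the exact optimum cannot be found in time $\binom nk^{1-\delta}$ times a polynomial, even for $r=1$. The last bound also holds for sparse PCA and for column subset selection.

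## 1. Introduction

Principal component analysis (PCA) approximates the columns of a data matrix by points of an $r$ dimensional subspace. A few outlying columns can move this subspace arbitrarily far. A natural remedy is to discard $k$ columns, chosen so that the PCA error of the others is as small as possible.

Shah, He, Maung and Schweitzer (Ref. 1) treat this choice as a search in the graph of column subsets. Their A\* algorithm finds the optimum, and in their experiments it is much faster than exhaustive search. A weighted variant is faster still and has an additive error bound. Neither variant comes with a bound on the number of subsets examined that improves on exhaustive search. This leaves a basic question: can an algorithm with guaranteed accuracy also be guaranteed to avoid most of the search?

We show that the answer depends on whether the exact optimum is required. Polynomial factors are omitted in the following summary.

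- **A constant factor is achievable in time $\binom{k+r}{k}^{1+\delta}$** (Theorem 1). The factor depends only on $\delta$. The algorithm repeatedly gives the columns random weights and runs ordinary PCA. The number of repetitions does not depend on $m$ or $n$.
- **Under SETH this exponent is optimal** (Theorem 2). Time $\binom{k+r}{k}^{1-\delta}$ does not give even an exponential factor, provided that $k$ and $r$ exceed a constant.
- **Under SETH exhaustive search has the optimal exponent for the exact problem** (Theorem 3). This holds at rank one, provided that $k$ and $n-k$ exceed a constant. For example, with $k=\lfloor n/2\rfloor$ no algorithm runs in time $1.999^n$.

Thus, accepting a constant factor replaces $n$ by $k+r$ in the cost of the search, and under SETH a larger factor gains almost nothing more. The lower bounds hold separately for each growth rate of $k$. They apply to all algorithms, and in particular to A\* with any efficiently computable heuristic.

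Section 2 defines the problem and discusses earlier work. Section 3 collects the tools that we use. The algorithm is given in Section 4 and analyzed in Section 5. The lower bounds are proved in Section 6.

## 2. The Problem Being Addressed

The input is a rational $m\times n$ matrix $X$ with columns $x_1,\dots,x_n$, and integers $k,r\ge1$. We write $L$ for its length in bits. For a set $Q$ of $k$ indices define

$$e(Q)=\min_{\dim V\le r}\ \sum_{i\notin Q}\operatorname{dist}(x_i,V)^2,\qquad e^*=\min_{|Q|=k}e(Q),$$

where $V$ ranges over linear subspaces. An algorithm has *ratio* $R$ if it returns $Q$ with $e(Q)\le Re^*$, with probability at least $2/3$. We assume $n>k+r$, since otherwise every $Q$ has error zero. Logarithms are to base 2 unless indicated.

### 2.1. Previous approaches

The search of Ref. 1 builds on an A\* algorithm for column subset selection (Ref. 2), and was accelerated in Ref. 3.

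Fomin, Golovach, Panolan and Simonov (Ref. 4) solve the problem exactly with $n^{O(m^2)}$ PCA computations. They also show that, under the Exponential Time Hypothesis, no constant ratio is achievable in time $f(m)L^{o(m)}$. Such a bound does not determine the constant in the exponent.

Dahiya, Fomin, Panolan and Simonov (Ref. 5) obtain ratio $1+\varepsilon$ in time $n^{O(r\log r/\varepsilon^2)}m^{O(1)}$, and give fixed-parameter algorithms under assumptions on the outliers. Our ratio is larger, but our dependence on $n$ is a fixed polynomial and we need no assumption on the outliers.

Polynomial time algorithms are known when the requirements are relaxed. They use extra rank and extra outliers (Ref. 6), or impose conditions on the data (Ref. 7).

For sparse linear regression, Gupte and Vaikuntanathan (Ref. 8) give evidence that exhaustive search cannot be improved. Their Euclidean bounds rest on weighted clique and lattice conjectures, while their SETH bounds concern other norms.

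## 3. The Main Tools

### 3.1. A soft minimum eigenvalue

We use the lower barrier of Batson, Spielman and Srivastava (Ref. 9), in the form used by Srivastava and Vershynin (Ref. 10). For a positive semidefinite $d\times d$ matrix $B$, let

$$\ell(B)=\max\{\ell:\ B-\ell I\succ0,\ \operatorname{tr}(B-\ell I)^{-1}\le d\}.$$

The trace equals $d$ at the maximum, and $\ell(0)=-1$. The function $\ell$ is monotone. It is also concave, because the constraints define a convex set of pairs $(B,\ell)$.

Fix $0<\gamma<1$. Put $\ell=\ell(B)$ and

$$\Delta=\frac{1-\gamma}{d},\quad G=(B-\ell I)^{-1},\quad H=(B-(\ell+\Delta)I)^{-1},\quad \beta(v)=\frac{v^TH^2v}{\Delta\operatorname{tr}GH}-v^THv .$$

The matrices $G,H$ commute and satisfy $H-G=\Delta GH$. Since $\|G\|\le d$, we have $G\preceq H\preceq G/\gamma$. We need two facts:

$$\ell(B+wvv^T)\ge\ell(B)+\Delta\min\{1,w\beta(v)\}\qquad\text{if }\beta(v)>0,\ w\ge0, \tag{1}$$

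$$\sum_i\beta(v_i)\ge\gamma d\qquad\text{if }\sum_iv_iv_i^T=I. \tag{2}$$

For $w=1/\beta(v)$ the Sherman–Morrison formula gives $\operatorname{tr}(H^{-1}+wvv^T)^{-1}=\operatorname{tr}H-\Delta\operatorname{tr}GH=d$, which proves (1) for this $w$. Monotonicity and concavity give the other values.

The sum in (2) equals

$$\frac1\Delta-d+\frac{\operatorname{tr}GH^2}{\operatorname{tr}GH}-\Delta\operatorname{tr}GH .$$

By Cauchy–Schwarz, $(\operatorname{tr}GH)^2\le d\operatorname{tr}GH^2$. Since $\Delta d\le1$, the sum is at least $1/\Delta-d\ge\gamma d$.

### 3.2. SETH and sparsification

We use SETH (Ref. 11) in its randomized form. It states that for every $\varepsilon>0$ there is a clause width for which CNF satisfiability on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\varepsilon)N})$.

The sparsification lemma (Ref. 12) applies to any fixed width and any $\gamma>0$. In time $2^{\gamma N}N^{O(1)}$ it writes a formula as a disjunction of at most $2^{\gamma N}$ formulas of no larger width, on the same variables. In each of them every variable occurs a bounded number of times.

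### 3.3. Number fields and lattices

The following is a standard consequence of the Golod–Shafarevich theorem (see Ref. 13). There are a prime $p$ and a constant $\Delta_0$ such that, for every power of two $g\ge2$, some number field of degree $g$ has absolute discriminant at most $\Delta_0^g$ and has $p$ completely split. One takes subfields of an infinite unramified 2-tower over a quadratic field, with $p$ split throughout.

We also use Banaszczyk's transference theorem (Ref. 14). The covering radius of a $g$ dimensional lattice, multiplied by the length of a shortest nonzero dual vector, is at most $g/2$.

## 4. Our Approach

Suppose that each column is kept with probability $p=r/(k+r)$. All $k$ outliers are dropped, and $r$ prescribed inliers are kept, with probability

$$p^r(1-p)^k\ \ge\ \frac1{(k+r+1)\binom{k+r}{k}} . \tag{3}$$

The inequality holds because $r$ is a mode of the binomial distribution with parameters $k+r$ and $p$. This is the principle behind RANSAC (Ref. 15) and random separation (Ref. 16).

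A constant ratio requires slightly more than $r$ inliers, with suitable weights. These weights may range over many scales, and guessing them would spoil the exponent. We therefore add a small uniform sample. We will show that, once this sample is present, the remaining weights can be confined to a range of ratio $1/p$, where guessing is cheap.

The algorithm is shown in Fig. 1. It takes an integer $h\ge4$ and uses the constants

$$\gamma=\frac1h,\quad N=\lceil2\gamma pn\rceil,\quad u=\frac{24(n-k)}{\gamma N},\quad w_0=\frac{12}{\gamma^2},\quad K=2^h,\quad J=\lfloor\log_K(1/p)\rfloor .$$

They satisfy $u\le w_0/p$ and $J+1\le2^J\le p^{-\gamma}$.

> **Input:** $X,k,r,h$. **Output:** a set $Q$ of $k$ outliers.
>
> Perform $\big\lceil8(k+r+1)^6\binom{k+r}{k}^{1+7/h}\big\rceil$ independent trials:
>
> 1. Set all weights $w_i$ to zero. Draw $N$ indices uniformly with replacement, and for each draw add $u$ to the weight of that index.
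> 2. Independently for each $i$, with probability $p$ add $w_0K^j$ to $w_i$, where $j$ is uniform in $\{0,\dots,J\}$.
> 3. Compute the rank $r$ PCA subspace $V$ of the columns $\sqrt{w_i}\,x_i$.
> 4. Let $Q$ be the $k$ columns of $X$ farthest from $V$. The score is $\sum_{i\notin Q}\operatorname{dist}(x_i,V)^2$.
>
> Return the set $Q$ with the smallest score.

**Fig. 1.** Finding outliers by randomly weighted PCA.

## 5. Analysis of the Algorithm

### 5.1. The approximation theorem

**Theorem 1 (The approximation theorem).** *For every input and every integer $h\ge4$, the algorithm in Fig. 1 has ratio $630h^32^h$. For fixed $h$ its running time is $\binom{k+r}{k}^{1+7/h}L^{O(1)}$.*

The proof uses two claims. Claim 1 gives conditions under which the weights are good. They are the conditions of dual set sparsification (Ref. 17). Claim 2 shows that good weights are within reach of Step 2.

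Let $P$ be the complement of an optimal outlier set. Write $X_P=Y+E$, where $Y$ is a best rank $r$ approximation, so that $\|E\|_F^2=e^*$. Let $d\le r$ be the rank of $Y$. If $d=0$ then $X_P=0$ and every trial has score zero, so assume $d\ge1$.

Factor $Y=FZ$, where $Z$ has $d$ orthonormal rows. Let $v_i$, $i\in P$, be the columns of $Z$. Let $\rho_i$ be the squared norm of column $i$ of $E$ divided by $e^*$, with $\rho_i=0$ if $e^*=0$. Then

$$\sum_{i\in P}v_iv_i^T=I,\qquad\sum_{i\in P}\rho_i\le1 .$$

We call $\sum_{i\in P}w_i\rho_i$ the *cost* of the weights.

**Claim 1.** *Suppose the weights vanish outside $P$, have cost at most $b$, and satisfy $\sum_iw_iv_iv_i^T\succeq aI$ with $a>0$. If the weighted error of $V$ is at most twice the minimum, then the score is at most $(1+3\sqrt{b/a})^2e^*$.*

**Proof.** Let $\Pi$ be the projection onto $V^\perp$, and let $D=\operatorname{diag}(\sqrt{w_i})_{i\in P}$. Since $YD$ has rank at most $r$, we have $\|\Pi X_PD\|_F\le\sqrt2\|ED\|_F$. Since $ZD^2Z^T\succeq aI$,

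$$\sqrt a\,\|\Pi Y\|_F\le\|\Pi YD\|_F\le(1+\sqrt2)\|ED\|_F\le3\sqrt{be^*}.$$

The score is at most $\|\Pi X_P\|_F^2\le(\|\Pi Y\|_F+\sqrt{e^*})^2$. ∎

**Claim 2.** *Let $i_1,\dots,i_N$ be independent and uniform in $P$. With probability at least $1/2$ there are a set $T\subseteq P$ with $|T|\le(1+3\gamma)r+1$, and numbers $\hat w_i\in[w_0,w_0/p]$ for $i\in T$, such that*

$$u\sum_{t=1}^Nv_{i_t}v_{i_t}^T+\sum_{i\in T}\hat w_iv_iv_i^T\succeq\gamma I,\qquad u\sum_{t=1}^N\rho_{i_t}+\sum_{i\in T}\hat w_i\rho_i\le w_0+\frac{108}\gamma .$$

**Proof.** Extend the draws to an infinite sequence. Start with $B=0$ and $T=\emptyset$. At each stage let $\beta_i=\beta(v_i)$ be computed from the current $B$. Call $i$ *eligible* if

$$i\notin T,\qquad\beta_i\ge1/u,\qquad\beta_i\ge\gamma d\rho_i/4 .$$

While $\ell(B)<\gamma$, perform one of the following steps.

- If some index is eligible, put the first such $i$ in $T$. Set $\hat w_i=\max\{w_0,1/\beta_i\}$ and add $\hat w_iv_iv_i^T$ to $B$. This step earns credit $\Delta$.
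- Otherwise take the next draw $i$ and add $uv_iv_i^T$ to $B$. This step earns credit $\Delta\min\{1,u\max(\beta_i,0)\}$.

By (1), each step raises $\ell(B)$ by at least its credit. The total credit is therefore at most $1+\gamma+\Delta\le2$. It follows that

$$|T|\le\frac{1+\gamma}{1-\gamma}\,d+1\le(1+3\gamma)d+1\le3d .$$

Each $\hat w_i$ lies between $w_0$ and $\max\{w_0,u\}\le w_0/p$. Moreover,

$$\sum_{i\in T}\hat w_i\rho_i\le w_0+|T|\cdot\frac4{\gamma d}\le w_0+\frac{12}\gamma .$$

It remains to bound the number of draws. We first show that the indices already in $T$ contribute little to (2). A similar device avoids repeated selections in experimental design (Ref. 18).

While the process runs, $\ell+\Delta\le1$. Also $\operatorname{tr}GH\ge\operatorname{tr}G^2\ge d$, so $\operatorname{tr}H\le d/\gamma\le\operatorname{tr}(GH)/\gamma$. Hence

$$\operatorname{tr}BH^2=\operatorname{tr}H+(\ell+\Delta)\operatorname{tr}H^2\le\frac2\gamma\operatorname{tr}GH .$$

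Since $\sum_{i\in T}v_iv_i^T\preceq B/w_0$, we get

$$\sum_{i\in T}\beta_i\le\frac{2}{\gamma w_0\Delta}\le\frac{\gamma d}4 .$$

The indices outside $T$ with $\beta_i<\gamma d\rho_i/4$ also contribute at most $\gamma d/4$. By (2), the remaining indices contribute at least $\gamma d/2$. When no index is eligible, each of them has $0\le\beta_i<1/u$. The conditional expected credit of a draw is then at least

$$\frac{\Delta u}{n-k}\cdot\frac{\gamma d}2=\frac{12(1-\gamma)}N\ge\frac9N .$$

As the total credit is at most 2, the expected number of draws is at most $2N/9$. So with probability at least $3/4$ the process stops after at most $N$ draws. At that point $B\succeq\gamma I$, and adding the unused draws preserves this.

Finally, $u\sum_{t\le N}\rho_{i_t}$ has expectation at most $24/\gamma$. It is at most $96/\gamma$ with probability at least $3/4$. ∎

**Proof of the Approximation Theorem.** Consider one trial. The function $(1-k/n)^n$ increases with $n$, so it is at least $p^{k+r}$. Also $1-k/n\ge p$. Thus all draws in Step 1 lie in $P$ with probability

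$$(1-k/n)^N\ge p^{2\gamma r+1}.$$

Given this, Claim 2 supplies $T$ and $\hat w$ with probability at least $1/2$. Round each $\hat w_i$ down to a number $w_0K^j$ with $0\le j\le J$. This loses at most a factor $K$. Given Step 1, the following events in Step 2 are independent.

- No index outside $P$ receives weight. The probability is $(1-p)^k$.
- Every $i\in T$ receives its rounded weight. The probability is $(p/(J+1))^{|T|}\ge p^{(1+\gamma)|T|}$.
- The weights added on $P\setminus T$ cost at most $2w_0$. Their expected cost is at most $pw_0K^J\le w_0$, so the probability is at least $1/2$.

When all of this happens, Claim 1 applies with $a=\gamma/K$ and $b=63h^2\ge3w_0+108/\gamma$. The score is then at most $10(b/a)e^*=630h^32^he^*$. By (3), the probability of success is at least

$$\frac14\,p^{(1+7\gamma)r+3}(1-p)^k\ \ge\ \frac14\,(k+r+1)^{-6}\binom{k+r}k^{-1-7\gamma}.$$

Some trial therefore succeeds with probability at least $1-\exp(-2)>0.86$. The returned set has $e(Q)$ no larger than its score. ∎

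### 5.2. Running time

A trial needs one PCA computation, and Claim 1 allows it to be inexact. If the weighted columns have rank at most $r$, we use their span. Otherwise their optimal error is at least $2^{-L^{O(1)}}$. Eigenvectors computed to polynomially many bits then give a rational subspace within a factor 2 of optimal. The random choices can be simulated by unbiased bits with total error probability below $0.1$. Each trial thus takes polynomial time, and the success probability stays above $2/3$.

## 6. The Lower Bounds

A *budget* is an integer function $k(n)$, defined for all large $n$ and computable in time $O(n)$, with $k(n+1)-k(n)\in\{0,1\}$. It has *margin* $c$ if $c\le k(n)\le n-c$ for all large $n$. The budgets $\lfloor\sqrt n\rfloor$ and $\lfloor\alpha n\rfloor$, for rational $0<\alpha<1$, have every margin. The budgets $c$ and $n-c$ have margin $c$.

**Theorem 2 (The approximation lower bound).** *Assume SETH. For every $0<\delta<1$ and integer $a\ge1$ there is a constant $c$ such that the following holds for every budget with margin $c$. No algorithm has ratio $2^{(k+r)^a}$ and running time $O\big(\binom{k+r}k^{1-\delta}L^a\big)$ on all inputs with $(k,r)$ of the form $(k(\nu),\nu-k(\nu))$. This holds even if $m=r+1$ and $n\le(k+r+1)^2$.*

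**Theorem 3 (The exhaustive search theorem).** *Assume SETH. For every $0<\delta<1$ and integer $a\ge1$ there is a constant $c$ such that, for every budget $k=k(n)$ with margin $c$, none of the following problems can be solved exactly in time $O\big(\binom nk^{1-\delta}L^a\big)$. The number of rows is unrestricted.*

1. *Outlier robust PCA with $k$ outliers and $r=1$.*
2. *Sparse PCA: choose a set $S$ of $k$ columns maximizing $\lambda_{\max}(X_S^TX_S)$.*
3. *Column subset selection: choose $k$ columns minimizing the sum of squared distances of all columns from their span.*

A tight reduction must turn $2^N$ assignments into only $2^{(1+o(1))N}$ subsets. When $k$ is proportional to $n$, this leaves no room for a column per clause. We instead store all the clauses in the coefficients of a single equation.

Claim 3 packs Boolean vectors into integers. Claim 4 uses it to reduce satisfiability to a problem about weighted walks. Claim 5 converts that problem into least squares, and both theorems are derived from Claims 4 and 5. Auxiliary symbols from Sections 4 and 5 are reused below with new meanings.

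### 6.1. Packing vectors into integers

Consider an *expression* $E$ that is a sum of at most $H$ products, each with between 1 and $D$ factors from $\{0,1\}^\sigma$. Let $\operatorname{vec}(E)\in\mathbb Z^\sigma$ be its coordinatewise value. Given a map $\varphi$ from $\{0,1\}^\sigma$ to the integers, let $\operatorname{int}(E)$ be its value when each factor $v$ is replaced by $\varphi(v)$.

Encodings of this kind were built by Chinese remaindering in Ref. 19. Saha, Xu and Ye (Ref. 20) used towers of number fields in a SETH lower bound for the furthest pair problem. We prove the version that we need.

**Claim 3.** *Fix $D$. For all $\sigma\ge1$ and $H\ge2$ there is a map $\varphi$, with values in $[0,H^{O(\sigma)}]$, such that $\operatorname{int}(E)$ determines $\operatorname{vec}(E)$. After preprocessing in time $(H\sigma)^{O(\sqrt\sigma)}$, both $\varphi$ and the decoding take time polynomial in $H$ and $\sigma$.*

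**Proof.** *Existence.* Take a field from Section 3.3 of degree $g$, where $\sigma\le g\le2\sigma$. Let $\mathcal O$ be its ring of integers, and let $q$ be the least power of $p$ above $H$. Complete splitting gives $\mathcal O/q\mathcal O\cong(\mathbb Z/q)^g$.

View $\mathcal O$ as a lattice with $\|x\|^2=\sum_\tau|\tau(x)|^2$, where $\tau$ ranges over the $g$ complex embeddings. Its dual is the complex conjugate of the inverse different. Nonzero elements of the inverse different have field norm at least $\Delta_0^{-g}$ in absolute value, and hence length at least $\sqrt g/\Delta_0$. By transference, $\mathcal O$ has covering radius at most $\Delta_0\sqrt g/2$. So for each $v\in\{0,1\}^\sigma$ there is $\alpha_v\in\mathcal O$ with residue $(v,0,\dots,0)$ modulo $q$ and

$$\frac1g\sum_\tau|\tau(\alpha_v)|\le\frac{q\Delta_0}2 .$$

Take two expressions $E,E'$, and let $\zeta\in\mathcal O$ be their difference when each $v$ is replaced by $\alpha_v$. Let $m_\tau$ be 1 plus the sum of $|\tau(\alpha_v)|$ over the at most $2HD$ factors that occur. Then $|\tau(\zeta)|\le2Hm_\tau^D$. By the inequality of arithmetic and geometric means,

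$$|\operatorname{Norm}\zeta|\le(2H)^g(1+HDq\Delta_0)^{Dg}=H^{O(\sigma)}.$$

Let $p^t$ be the least power of $p$ above this bound, and let $\mathfrak p$ be a prime of $\mathcal O$ above $p$. Define $\varphi(v)\in[0,p^t)$ as the image of $\alpha_v$ in $\mathcal O/\mathfrak p^t\cong\mathbb Z/p^t$.

If $\operatorname{int}(E)=\operatorname{int}(E')$, then $\zeta\in\mathfrak p^t$. Hence $p^t$ divides its norm, and so $\zeta=0$. Reducing modulo $q$ gives $\operatorname{vec}(E)=\operatorname{vec}(E')$, since all coordinates lie in $[0,H]$.

*Construction.* Let $\sigma_0=\max\{1,\lceil\frac12\log_H\sigma\rceil\}$, so that $2^{\sigma_0}\le2\sqrt\sigma$ and $\sqrt\sigma\le H^{\sigma_0}\le H\sqrt\sigma$. Find a valid map $\varphi_0$ for length $\sigma_0$ by trying all $(H\sigma)^{O(\sqrt\sigma)}$ candidates. A candidate is checked by listing the attainable pairs $(\operatorname{int},\operatorname{vec})$, adding one product at a time. There are polynomially many such pairs, and the list also serves as a decoding table.

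Cut $v$ into $\lceil\sigma/\sigma_0\rceil$ pieces of length $\sigma_0$, padding with zeros. Give each piece its own prime, of size $H^{O(\sigma_0)}$ and larger than every integer in the table. Let $\varphi(v)$ be the least nonnegative integer congruent to $\varphi_0$ of each piece modulo its prime. Then $\varphi(v)\le H^{O(\sigma)}$, and decoding is done one prime at a time. ∎

### 6.2. From formulas to walks

A *walk instance* with parameters $(\nu,k)$ consists of:

- disjoint blocks $I_1,\dots,I_d\subseteq\{1,\dots,\nu\}$, with quotas $1\le s_B\le|I_B|$ that sum to $k$;
- integers $t_i$, distinct within each block;
- an integer $d\times d$ matrix $A$, and integer targets $y_1,\dots,y_w$.

A set $S$ of $k$ indices is *admissible* if it has exactly $s_B$ elements in each block $I_B$. Let $Z$ be the diagonal matrix with $Z_{BB}=\sum_{i\in S\cap I_B}t_i$, and let $B(i)$ be the block of $i$. Define

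$$W_j(S)=\mathbf 1^TZ(AZ)^{j-1}\mathbf 1=\sum_{i_1,\dots,i_j\in S}t_{i_1}A_{B(i_1)B(i_2)}t_{i_2}\cdots A_{B(i_{j-1})B(i_j)}t_{i_j}. \tag{4}$$

A *solution* is an admissible set with $W_j(S)=y_j$ for $j=1,\dots,w$.

**Claim 4.** *Fix a rational $0<\gamma\le1/10$, a clause width, and a bound on the occurrences of each variable. There is $c$ such that the following holds for every budget with margin $c$ and all large $N$. A formula on $N$ variables can be converted in time $2^{O(\gamma N)}$ into at most $2^{\gamma N}$ walk instances, and it is satisfiable if and only if one of them has a solution. Their parameters satisfy*

$$k=k(\nu),\qquad\nu\le2^{\gamma N},\qquad\binom\nu k\le2^{(1+2\gamma)N}.$$

*The constant in $O(\gamma N)$ is absolute.*

**Proof.** Let $\nu$ be the least integer with $\binom\nu{k(\nu)}\ge2^{(1+\gamma)N}$. Put $k=k(\nu)$ and $\kappa=\min\{k,\nu-k\}\ge c$. Passing from $\nu-1$ to $\nu$ multiplies the binomial coefficient by at most $\nu$. Therefore

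$$(\nu/c)^c\le\binom\nu k\le\nu2^{(1+\gamma)N}.$$

For large $c$ this gives the stated bounds on $\nu$ and $\binom\nu k$.

*Blocks.* We use $d$ blocks of size $b$ and select $s$ elements in each. Put $\ell=\lfloor\log\binom bs\rfloor$ and $\alpha=2^{-\lceil3/\gamma\rceil}$. We choose the parameters so that $d\ell\ge N$.

In the *unbalanced case*, $\kappa\le\alpha\nu$, take $d=\kappa$, $b=\lfloor\nu/\kappa\rfloor$ and $s=1$. Then $\ell\ge3/\gamma$, and

$$(1+\gamma)N\le\log\binom\nu\kappa\le d(\ell+3)\le(1+\gamma)d\ell .$$

Also $d\ell\le\log\binom\nu\kappa\le2N$.

In the *balanced case*, $\kappa>\alpha\nu$, we have $\nu\le2N/\alpha$, because $2^\kappa\le\binom\nu\kappa$. Take a large constant $b$, and put $s=\lfloor bk/\nu\rfloor$ and $d=\lfloor(\nu-k)/(b-s)\rfloor$. Then $ds\le k$ and $d(b-s)\le\nu-k$. Let $\mathrm h$ be the binary entropy. As $b$ and then $\nu$ grow, $\ell/b$ approaches $\mathrm h(k/\nu)$ and $db/\nu$ approaches 1, uniformly for $k/\nu\in[\alpha,1-\alpha]$. So for a suitable $b$ that depends only on $\gamma$,

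$$d\ell\ge\frac{\nu\,\mathrm h(k/\nu)}{1+\gamma}\ge N .$$

Distribute the variables among the blocks, at most $\ell$ to each. Label the $s$-subsets of each block by assignments to its variables, using every assignment. A *selection* $S$, with $s$ elements in each block, now represents an assignment to all variables.

*Tests.* We express the clauses by tests $(T,\tau)$. Every selection will have $|S\cap T|\le\tau$, and it *fails* the test if equality holds. Each test comes from a clause, and is *attached* to the blocks that hold the variables of that clause.

In the unbalanced case there is one test per clause. The set $T$ consists of the elements of the attached blocks whose labels falsify all literals of the clause in their block. The number $\tau$ is the number of attached blocks.

In the balanced case there is one test for each choice of $s$-subsets in the attached blocks that falsifies the clause. The set $T$ is their union, and $\tau=|T|$.

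In both cases a selection satisfies the formula exactly when it fails no test. All values $\tau$ are at most a constant $w$. Each test is attached to $O(1)$ blocks, and each block to $O(\ell)$ tests. Greedy coloring therefore divides the tests into $O(\ell)$ *slots*, such that tests in one slot have the same $\tau$ and disjoint sets of attached blocks. These constants do not depend on $c$.

*Encoding.* Define Boolean vectors with one coordinate per slot. The vector $\bar t_i$ has a 1 if $i$ belongs to the set $T$ of a test in that slot. The vector $\bar A_{BB'}$ has a 1 if $B$ and $B'$, possibly equal, are attached to a common test in that slot. Append $\lceil\log b\rceil$ coordinates that distinguish the vectors $\bar t_i$ within a block and are zero in $\bar A_{BB'}$. The total length is $\sigma=O(\ell)$.

Apply Claim 3 with $D=2w-1$ and $H=(ds)^w$. The preprocessing takes time $2^{o(N)}$. Put $t_i=\varphi(\bar t_i)$ and $A_{BB'}=\varphi(\bar A_{BB'})$. Since $\varphi$ is injective, the $t_i$ are distinct within each block.

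By (4), $W_j(S)$ decodes to a vector whose coordinate in a slot is $\sum_T|S\cap T|^j$, summed over the tests in that slot. The number of failed tests in the slot is $\sum_T\binom{|S\cap T|}{\tau}$. This is a fixed linear combination of those power sums for $j=1,\dots,\tau$. Thus the tuple $(W_1(S),\dots,W_w(S))$ determines whether $S$ satisfies the formula.

The tuples lie in a box with $2^{O(\ell\log d)}$ integer points. In the balanced case this is polynomial in $N$. In the unbalanced case the exponent is $O(N(\log d)/d)$, which is below $\gamma N$ because $d\ge c$ is large. We output one instance for each tuple $y$ in the box that decodes to no failed test.

*Quotas.* Give each block quota $s$, except in the unbalanced case with $k=\nu-\kappa$. There we give each block quota $b-1$, and let the omitted element represent the assignment. To do so, replace $t_i$ by $\sum_{j\in I_{B(i)}}t_j-(b-1)t_i$. The new values of any $b-1$ elements sum to $b-1$ times the old value of the omitted one. So we also multiply $y_j$ by $(b-1)^j$.

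In every case the quotas sum to at most $k$, and at most $\nu-k$ block elements are left unselected. We can therefore raise the sum of quotas to $k$ by turning unused indices into singleton blocks, with $t_i=0$ and zero entries in $A$. This changes no $W_j$. ∎

### 6.3. From walks to least squares

**Claim 5.** *From a walk instance one can compute an integer $\theta\ge1$ in polynomial time. Given also an integer $R\ge1$ in binary, one can compute in polynomial time a function on $\mathbb R^\nu$,*

$$\Phi(\xi)=\|\xi\|^2+\omega^2\|M\xi-f\|^2+\omega^2(g^T\xi-y)^2,$$

*with rational coefficients, where $M$ is $k\times\nu$ of rank $k$ and $\Phi(0)>R\theta$. For every set $S$ of $k$ indices:*

1. *If $S$ is a solution, then $M\xi=f$ has a unique solution $\xi_S$ supported on $S$, and $\Phi(\xi_S)\le\theta$.*
2. *If some $\xi$ supported on $S$ has $\Phi(\xi)\le R\theta$, then $S$ is a solution.*

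**Proof.** Define the moments $\mu_{B,j}=\sum_{i\in I_B}t_i^j\xi_i$, with $0^0=1$, and write $o_B=\mu_{B,s_B}$. For a small $\varepsilon>0$, the system $M\xi=f$ consists of the following $s_B$ equations for each block:

$$\mu_{B,j}=0\quad(0\le j\le s_B-2),\qquad\mu_{B,s_B-1}-\varepsilon\sum_{B'}A_{BB'}o_{B'}=1 .$$

Write $M=M_0-\varepsilon M_1$, where $M_0$ and $M_1$ do not depend on $\varepsilon$. Put

$$g^T\xi=\sum_Bo_B,\qquad y=\sum_{j=1}^w\varepsilon^{j-1}y_j,\qquad\omega=\varepsilon^{-w}.$$

If $S$ is admissible, the submatrix $(M_0)_S$ is a direct sum of invertible Vandermonde matrices. If not, some block contains fewer than $s_B$ elements of $S$. A monic integer polynomial of degree $s_B-1$ then vanishes at their values $t_i$. Its coefficient vector annihilates $(M_0)_S$ and has inner product 1 with $f$, so $f$ is outside the range of $(M_0)_S$.

By Cramer's rule and Hadamard's inequality, we can compute an integer $U\ge2$ of polynomial length that bounds:

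- $\|f\|$, $\|g\|$, $\|M_1\|$ and all $|y_j|$;
- $\|(M_0)_S^{-1}\|$, $\|AZ\|$ and $d\|Z\|$, for every admissible $S$;
- the reciprocal of the distance from $f$ to the range of $(M_0)_S$, for every other $S$.

In particular $|W_j(S)|\le U^j$ for all admissible $S$ and all $j\ge1$. Set

$$\theta=8U^{2w+2},\qquad\Gamma=R\theta,\qquad\varepsilon=\frac1{20wU^{w+2}\Gamma}.$$

Then $\Phi(0)\ge\omega^2>\Gamma$.

Let $S$ be admissible. Then $M_S$ is invertible with $\|M_S^{-1}\|\le2U$, so $\xi_S$ exists and $\|\xi_S\|\le2U^2$. The polynomial $\prod_{j\in S\cap I_B}(t-t_j)$ vanishes at each $t_i$ with $i\in S\cap I_B$. Multiply these identities by the entries of $\xi_S$ and sum. As the lower moments vanish, this gives $o_B=Z_{BB}\,\mu_{B,s_B-1}$. Hence $o=Z(\mathbf 1+\varepsilon Ao)$, and

$$g^T\xi_S=\sum_{j\ge1}\varepsilon^{j-1}W_j(S). \tag{5}$$

The terms with $j>w$ total at most $2\varepsilon^wU^{w+1}$ in absolute value. If $S$ is a solution, it follows that $\Phi(\xi_S)\le4U^4+4U^{2w+2}\le\theta$. This proves 1.

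Now let $\xi$ be supported on $S$ with $\Phi(\xi)\le\Gamma$. Each of $\|\xi\|$, $\omega\|M\xi-f\|$ and $\omega|g^T\xi-y|$ is at most $\Gamma$. Thus $\|M_0\xi-f\|\le2\varepsilon U\Gamma<1/U$, so $S$ is admissible. Moreover $\|\xi-\xi_S\|\le2U\varepsilon^w\Gamma$. By (5),

$$\Big|\sum_{j=1}^w\varepsilon^{j-1}(W_j(S)-y_j)\Big|\le\varepsilon^w(\Gamma+2U^2\Gamma+2U^{w+1})<\frac{\varepsilon^{w-1}}2 .$$

The differences $W_j(S)-y_j$ are integers. If the first nonzero one had index $j$, the left side would be at least $\varepsilon^{j-1}(1-2wU^w\varepsilon)>\varepsilon^{w-1}/2$. So all of them vanish, which proves 2. ∎

### 6.4. Proofs of the lower bound theorems

We first express $\Phi$ in terms of distances to a hyperplane. Put $r=\nu-k$. Let $\xi_0$ be the minimum norm solution of $M\xi=f$. Let $F$ be a $\nu\times r$ basis matrix of $\ker M$ that contains an $r\times r$ identity submatrix. For a scale $\Lambda>0$ and $z=(x,\lambda)\in\mathbb R^r\times\mathbb R$, put

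$$\xi(z)=\lambda\xi_0+\Lambda Fx .$$

Define rational vectors $a_0,\dots,a_\nu\in\mathbb R^{r+1}$ by $a_i^Tz=\xi(z)_i$ for $i\ge1$, and $a_0^Tz=\omega(g^T\xi(z)-\lambda y)$. Let $q(z)=\sum_{i=0}^\nu(a_i^Tz)^2$. Since $M\xi(z)=\lambda f$ and $\xi_0\perp\ker M$,

$$q(z)\ge\|\xi(z)\|^2\ge\Lambda^2\|x\|^2,\qquad q(z)=\lambda^2\Phi(\xi(z)/\lambda)\quad(\lambda\ne0). \tag{6}$$

Let $S$ be a solution. A vector $z$ is orthogonal to all $a_i$ with $i\in\{1,\dots,\nu\}\setminus S$ exactly when $\xi(z)=\lambda\xi_S$. This determines $z$ up to scale. Those $r$ vectors therefore span a hyperplane, and its unit normal $z_S$ has $q(z_S)\le\theta$.

**Proof of the Approximation Lower Bound.** Suppose such an algorithm exists. Given a walk instance, put $R_0=2^{\nu^a}$ and $E=(k+1)R_0\theta$. Apply Claim 5 with $R=16(k+1)R_0$, and take $\Lambda=2E$. The function $\sqrt\Phi$ is the norm of an affine map. Let $\Omega$ be an integer of polynomial length that bounds its Lipschitz constant.

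The data matrix has the *main* columns $\Omega a_1,\dots,\Omega a_\nu$, and $k+1$ copies of each of $a_0,\dots,a_\nu$. As in Ref. 4, the repetition ensures that a copy of each survives.

If the walk instance has a solution $S$, remove the main columns in $S$ and use the normal $z_S$. This shows that $e^*\le(k+1)\theta$. With probability at least $2/3$, the algorithm then returns $Q$ with $e(Q)\le E$.

Let $S'$ be any set of $k$ indices that includes those of the main columns in $Q$. Let $z$ be the unit normal of an optimal hyperplane for the columns outside $Q$. The surviving copies give $q(z)\le E$. By (6), $\|x\|\le1/2$ and so $|\lambda|\ge1/2$. Hence $\xi=\xi(z)/\lambda$ has $\Phi(\xi)\le4E$.

The surviving main columns show that the part of $\xi$ outside $S'$ has norm at most $2\sqrt E/\Omega$. Setting that part to zero raises $\sqrt\Phi$ by at most $2\sqrt E$. We obtain a vector supported on $S'$ with $\Phi\le16E=R\theta$. By Claim 5, $S'$ is a solution.

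Now take a clause width for which SETH excludes time $O(2^{(1-\delta/2)N})$. Sparsify the formula, apply Claim 4, and run the algorithm on each resulting instance. Check each set $S'$ directly, so that no unsatisfiable formula is accepted. Each input has length $L=2^{O(a\gamma N)}$, so the total time is at most

$$2^{(1-\delta)(1+2\gamma)N+O(a^2\gamma N)} .$$

Choose $\gamma$ small enough in terms of $\delta$ and $a$, and then $c$ as in Claim 4. This contradicts SETH. ∎

**Proof of the Exhaustive Search Theorem.** For each problem we build, in polynomial time, a matrix with $n=\nu+2$ columns. If the walk instance has a solution, every optimal subset will reveal one.

*Parts 1 and 2.* Apply Claim 5 with $R=4$. Let $K\succeq I$ be the matrix of the quadratic part of $\Phi$. Choose positive rationals $c_i$ with $K_{ii}\le c_i^2\le K_{ii}+1$, and put

$$\Phi'(\xi)=\Phi(\xi)+\sum_i(c_i^2-K_{ii})\xi_i^2 .$$

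Then $\Phi\le\Phi'\le2\Phi$. In the variables $\zeta_i=c_i\xi_i$ we can write $\Phi'=\zeta^TC\zeta-2v^T\zeta+\Phi(0)$. Here $C$ has unit diagonal, and $C\succeq\mu I$ with $\mu=1/\max_ic_i^2\le1$.

The minimum of $\Phi'$ on vectors supported on $S$ is $\Phi(0)-v_S^TC_S^{-1}v_S$, where $C_S$ is the principal submatrix. Put $\tau=\Phi(0)-3\theta>0$. By Claim 5, $v_S^TC_S^{-1}v_S$ is at least $\tau+\theta$ for a solution, and is less than $\tau$ for every other set of size $k$.

Choose a rational $\eta>0$ such that $2\eta\|v\|\le\mu$ and $\chi:=2\eta^2\tau\le\mu\theta/\tau$. Then $C_S\preceq C_S+\chi I\preceq(1+\theta/\tau)C_S$, and therefore

$$v_S^T(C_S+\chi I)^{-1}v_S\ge\tau\iff S\text{ is a solution}. \tag{7}$$

Let $b=2\nu+4$. Construct rational vectors $x_0,\dots,x_\nu$ with

$$\|x_0\|^2=b/2,\qquad x_0^Tx_i=\eta v_i,\qquad x_i^Tx_j=(bI-C)_{ij}\quad(i,j\ge1).$$

This can be done in polynomial time. The prescribed Gram matrix is diagonally dominant, so it is a nonnegative rational combination of matrices $uu^T$, where $u$ has one or two nonzero entries, each $\pm1$. A coefficient $s/t=st/t^2$ is a short sum of rational squares, by the binary expansion of $st$. Each square supplies one row.

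Take $X=(x_0,x_0,x_1,\dots,x_\nu)$, and consider sets $P$ of $k+2$ columns. Suppose $P$ consists of both copies of $x_0$ and a set $S$. Then $\lambda_{\max}(X_P^TX_P)$ is the largest eigenvalue of

$$\begin{pmatrix}b&\sqrt2\,\eta v_S^T\\ \sqrt2\,\eta v_S&bI-C_S\end{pmatrix}.$$

By the Schur complement criterion, this eigenvalue is at least $b+\chi$ exactly when $2\eta^2v_S^T(C_S+\chi I)^{-1}v_S\ge\chi$. By (7), this happens exactly when $S$ is a solution. If instead $P$ misses a copy of $x_0$, the largest eigenvalue is at most $\max\{b/2,b-\mu\}+\eta\|v\|\le b$.

The trace of $X_P^TX_P$ takes the same value on all sets that contain both copies. It is larger on the other sets, because $b-1>b/2$. The rank one error is the trace minus the largest eigenvalue. So if a solution exists, every set that minimizes this error, and every set that maximizes the eigenvalue, consists of both copies and a solution.

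*Part 3.* Apply Claim 5 with $R=16$, and take $\Lambda=10\theta$ and $\sigma=5\theta$. The columns are $a_1,\dots,a_\nu$ and the two vectors $a_0\pm(0,\dots,0,\sigma)^T$. We select $r=\nu-k$ of them. The sum of squared distances from a hyperplane with unit normal $z$ is

$$\|\xi(z)\|^2+2(a_0^Tz)^2+2\sigma^2(1-\|x\|^2).$$

By (6), this lies between $2\sigma^2+q(z)/2$ and $2\sigma^2+2q(z)$. If $S$ is a solution, selecting its complement in $\{1,\dots,\nu\}$ gives error at most $2\sigma^2+2\theta$.

Any unit $z$ orthogonal to an optimal selection therefore has $q(z)\le4\theta$. It follows that $|\lambda|\ge1/2$ and $|a_0^Tz|\le2\sqrt\theta<\sigma|\lambda|$. Neither special column is orthogonal to $z$, so neither is selected. The vector $\xi(z)/\lambda$ is then supported on the $k$ unselected indices in $\{1,\dots,\nu\}$, and has $\Phi\le16\theta$. By Claim 5, these indices form a solution.

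*Running time.* Let $k_0(n)$ be the budget in the theorem. For Parts 1 and 3, apply Claim 4 with $k(\nu)=\nu-k_0(\nu+2)$. For Part 2, use $k(\nu)=k_0(\nu+2)-2$. Both are budgets with margin $c-2$, and $\binom n{k_0(n)}\le n^2\binom\nu{k(\nu)}$. The calculation that ends the proof of Theorem 2 now contradicts SETH. ∎

## 7. Concluding Remarks

Under SETH, and once the parameters exceed a constant, outlier robust PCA has two search exponents. The exact problem costs essentially $\binom nk$, as exhaustive search does. Every ratio from a large constant to an exponential costs essentially $\binom{k+r}k$.

These are worst-case statements. The hard instances use numbers of very different magnitudes, so they do not conflict with the speed of A\* on the data of Ref. 1. We have not optimized the constants in Theorem 1 or tested the algorithm experimentally.

Two questions remain open. We do not know whether the ratio $2^{O(1/\delta)}$ can be made polynomial in $1/\delta$. Also, the instances in Theorem 2 have positive optimal error, so that theorem does not cover the problem of deciding whether $e^*=0$.
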